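# Tight and Nearly Tight Bounds for Max-Min Bounded Space Algorithms for the Cardinality Constrained Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-cardinality constrained bin packing problem, a bin of capacity one may hold at most $k$ items. A max-min algorithm sorts the items and then sees and packs only the largest or the smallest remaining item. Fujiwara, Atsumi, and Yamamoto [arXiv:2508.18718] placed the best asymptotic approximation ratio of max-min bounded space algorithms, for large $k$, between 1.5 and about 2.69. They conjectured that their algorithm $MM_k$ is best possible with one open bin. We prove a lower bound of $19/12\approx1.583$ for every $k\ge141$, and give a 1-bounded space algorithm of ratio at most $8/5$ for every $k\ge4$. We also determine the ratio of $MM_k$ for every $k\ge8$. It exceeds $8/5$ and tends to 2, so the conjecture fails for all these $k$. For $k=3$ the conjecture holds: $MM_3$ has ratio $4/3$, and no constant number of open bins does better. Our general lower bounds are for deterministic algorithms that are not told the number of items.

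## 1 Introduction

The $k$-cardinality constrained bin packing problem asks for a partition of items with sizes in $(0,1]$ into as few bins as possible, where each bin holds at most $k$ items of total size at most one.

Zhu [Zhu16] introduced a heuristic for the classic problem that fills one bin at a time from both ends of the sorted item sequence. Fujiwara, Atsumi, and Yamamoto [FAY25] turned this idea into a class of algorithms. A *max-min* algorithm sorts the items in non-increasing order of size. In each step it sees only the first remaining item (the *head*) and the last one (the *tail*), and packs one of the two. It is a *$B$-bounded space* algorithm if at any time at most $B$ non-empty bins are *open*, that is, allowed to receive more items. Their algorithm $MM_k$ uses one open bin. It packs heads as long as the bin accepts them, then tails as long as the bin accepts them, and then closes the bin.

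Write $ALG(I)$ for the number of bins that $ALG$ uses for an item sequence $I$, and $OPT_k(I)$ for the minimum possible number. The *asymptotic approximation ratio* is
$$R_{ALG}=\lim_{m\to\infty}\sup\Bigl\{\frac{ALG(I)}{OPT_k(I)}\Bigm| OPT_k(I)\ge m\Bigr\}.$$

The bounds of [FAY25] for max-min bounded space algorithms leave a gap for every $k\ge3$. That paper conjectures that $MM_k$ is a best possible max-min 1-bounded space algorithm. We study how far its bounds can be improved.

### 1.1 Our Contribution

Let $\pi_1=2$ and $\pi_{i+1}=\pi_i(\pi_i-1)+1$, so that $\sum_{i\ge1}1/\pi_i=1$. Define
$$\lambda_k=\sum_{i=1}^k\max\Bigl\{\frac1{\pi_i-1},\frac1k\Bigr\},\qquad \sigma_k=\sum_{i=1}^k\max\Bigl\{\frac1{\pi_i},\frac1k\Bigr\}.$$
The known upper bound is $R_{MM_k}\le\lambda_k-1/k$, which tends to about 2.69. The sequence $\sigma_k$ is non-decreasing and tends to 2, and $\sigma_8=269/168>8/5$.

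(I) We prove $R_{MM_3}\le4/3$ (Theorem 1), and $R_{MM_k}=\sigma_k$ for every $k\ge8$ (Theorems 2 and 3).

(II) We give a max-min 1-bounded space algorithm $HM_k$ with $R_{HM_k}\le8/5$ for every $k\ge4$ (Theorem 4). Hence the conjecture on $MM_k$ is false for every $k\ge8$.

(III) We prove two lower bounds for deterministic max-min bounded space algorithms that are not told the number of items. The first is $\frac32-\frac1{4k-6}$ for $k\ge3$ (Theorem 5). It shows that $MM_3$ is best possible with any constant number of open bins. The second is $19/12$ for $k\ge141$ (Theorem 6). For these $k$, no such algorithm improves on $8/5$ by more than $1/60$.

**Table 1.** Bounds on the best possible ratio of max-min bounded space algorithms. Bold entries are proved here. All upper bounds use one open bin.

| $k$ | lower bound [FAY25] | upper bound [FAY25] | lower bound now | upper bound now |
|---|---|---|---|---|
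| 3 | 1.067 (1.333 for $B=1$) | 1.5 | **4/3** | **4/3** |
| 4 | 1.333 | 1.75 | **1.4** | **1.6** |
| 5 | 1.417 | 1.9 | **1.429** | **1.6** |
| 6 | 1.467 | 2 | 1.467 | **1.6** |
| 7 to 140 | 1.5 | $\lambda_k-1/k$ | 1.5 | **1.6** |
| $\ge141$ | 1.5 | $\lambda_k-1/k\to2.69$ | **1.583** | **1.6** |

### 1.2 Previous Results

(I) The closest work is [FAY25]. Besides the bounds in Table 1, it shows that $MM_2$ is optimal. We use three of its ideas: separating the large items that are packed alone (its Lemma 1), choosing the unseen middle of the sequence adaptively (its Theorem 4), and placing many tiny items at the tail (its Theorem 10).

(II) The cardinality constrained problem goes back to Krause, Shen, and Schwetman [KSS75]. With unrestricted access to the input, there is a $3/2$-approximation algorithm [KP99] and an asymptotic approximation scheme [CKP03]. The best ratio of online bounded space algorithms is $\lambda_k$, even for non-increasing inputs [Eps06]. The best ratio of online unbounded space algorithms tends to 2 [BBD+20]. Further greedy algorithms are analyzed in [Eps21]. Our upper bounds use the standard method of weights [Joh73, BC81, LL85, Eps06].

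## 2 The $k$-Cardinality Constrained Bin Packing Problem

A set of items is *feasible* if it has at most $k$ items and total size at most 1. For $j<k$, an item of size in $(\frac1{j+1},\frac1j]$ is of *class* $j$. Items of size at most $\frac1k$ are of class $k$. We use the same letter for an item and its size, and write $y^+=\max\{y,0\}$. The *level* of a bin is the total size of its items.

Our upper bounds rest on the following principle. Suppose that the items have non-negative weights, every feasible set weighs at most $\rho$, and all but $c$ bins of $ALG$ weigh at least 1. Then $ALG(I)\le\rho\cdot OPT_k(I)+c$. We say that these $c$ bins are *ignored*.

We call a max-min 1-bounded space algorithm *two-stage* if it fills each bin as follows, until the items run out.

1. It packs heads, and continues at least as long as the level is at most $1/2$ and the bin has fewer than $k$ items. In that situation the head always fits.
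2. It then packs tails until the bin has $k$ items or the tail does not fit.

$MM_k$ is two-stage. Items packed in the two stages are called *head items* and *tail items*, respectively. For a run of a two-stage algorithm we use these terms.

- The *head level* of a bin is the total size of its head items.
- A bin is *full* if it has $k$ items.
- A bin that is neither full nor the latest is *blocked*. Its *blocker* is the tail at the moment it is closed.
- A bin *straddles* $y$ if it has a head item larger than $y$ and a head item of size at most $y$. At most one bin straddles a given $y$.
- The run is *thin* if some bin other than the latest has level at most $1/2$.
- $\theta$ is the size of the item packed last.

A run without blocked bins is optimal, so we always assume that there is a blocked bin.

**Lemma 1.** *Every run of a two-stage algorithm has the following properties.*

*(a) Head items have size at least $\theta$. Tail items and blockers have size at most $\theta$. A blocker is no smaller than any tail item or blocker of its own or an earlier bin, and no larger than any item of a later bin.*

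*(b) Suppose that a blocked bin has head level $\ell$ and $i$ tail items, and that its blocker has size at most $t$. Then its level exceeds $1-t$, its tail items have total size greater than $1-\ell-t$, and $(i+1)t>1-\ell$.*

*(c) If the run is thin, then $\theta\le\frac1{2k}$, and every bin earlier than a blocked bin has level greater than $1/2$.*

*Proof.* Part (a) holds because the sequence is sorted. Part (b) holds because the blocker does not fit and each tail item of the bin has size at most $t$. For (c), a bin of level at most $1/2$ other than the latest consists of $k$ head items. All later items then have size at most $\frac1{2k}$, so no later bin is blocked. ∎

**Lemma 2.** *Let $k\ge4$, and consider a run of a two-stage algorithm $ALG$ for $I$.*

*(a) If all but $c$ bins either have level at least $5/6$ or are full with level at least $1/2$, then $ALG(I)\le\frac85 OPT_k(I)+c$.*

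*(b) Suppose that $\theta>1/6$, and that every bin other than the latest has at least $\min\{j,4\}$ head items, where $j$ is the class of its first item. Then $ALG(I)\le\frac{19}{12}OPT_k(I)+4$.*

*Proof.* For (a), use the weight $\frac65x+\frac2{5k}$.

For (b), give weights $1,\frac12,\frac13$ to classes $1,2,3$, weight $\frac14$ to sizes in $(\frac16,\frac14]$, and weight 0 to smaller items. Ignore the latest bin and those straddling $\frac12$, $\frac13$, or $\frac14$. Every other bin weighs at least 1.

A feasible set without a class 1 item weighs at most $\frac32$ times its size. In a feasible set with a class 1 item, the other items have total size below $\frac12$. Those of positive weight are either a single item, or two items of size below $\frac13$ of which at most one exceeds $\frac14$. So the set weighs at most $1+\frac13+\frac14=\frac{19}{12}$. ∎

### 2.1 Tight Bounds for Algorithm $MM_k$

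#### 2.1.1 A Tight Bound for $k=3$

The next theorem gives $R_{MM_3}\le4/3$. This matches the lower bound of [FAY25, Theorem 9] for one open bin, and that of Theorem 5 below for any constant number of open bins.

**Theorem 1.** *For every item sequence $I$, we have $MM_3(I)\le\frac43 OPT_3(I)+4$.*

*Proof.* Suppose that some blocked bin consists of a single item, and let $\tau$ be the latest such bin. Each of the bins $1,\dots,\tau$ has exactly one head item, which is of class 1. Give these head items weight 1, and the tail items of these bins weight 0. By Lemma 1(a), no item of a later bin fits with any of these head items. So a feasible set containing one of them has weight 1.

It remains to assign weights to the items in the bins after $\tau$, or in all bins if there is no $\tau$. Ignore the latest bin and those straddling $\frac12$ or $\frac13$. Each remaining bin has at least two items and is of one of three kinds: it has one class 1 head item, two class 2 head items, or three class 3 head items.

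(i) Suppose $\theta\le1/6$. Give weight $\frac23$ to items larger than $\frac23$, weight $\frac12$ to class 2 items, and weight $\frac13$ to all others. A feasible set weighs at most $\frac23+\frac13+\frac13$ or $\frac12+\frac12+\frac13$, and both equal $\frac43$.

Full bins and bins of the second kind weigh at least 1. A blocked bin of the first kind has level above $\frac56$ and one tail item, of size at most $\frac16$. Its head item therefore exceeds $\frac23$, and the bin weighs 1.

(ii) Suppose $\theta>1/6$. Use the weight $\lceil6x\rceil/6$. A feasible set has $\sum\lceil6x\rceil<9$, so it weighs at most $\frac43$.

Bins of the second and third kinds weigh at least 1. A bin of the first kind weighs less than 1 only if it consists of one item of size at most $\frac23$ and one of size at most $\frac16$. Its blocker then exceeds $\frac16$, and so do all later items. Hence there is at most one such bin, and we ignore it too. ∎

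#### 2.1.2 A Tight Bound for $k\ge8$

The two theorems below give $R_{MM_k}=\sigma_k$ for $k\ge8$. The weakness of $MM_k$ is that head items may fill a bin exactly and leave no room for tiny items.

**Theorem 2.** *For every $k\ge3$ and infinitely many $m$, there is an item sequence $I$ with $OPT_k(I)=m$ and $MM_k(I)=\sigma_k m$.*

*Proof.* Let $q$ be the number of indices $i$ with $\pi_i<k$, and let $m$ be divisible by $k\pi_1\cdots\pi_q$. Take $m$ items of size $1/\pi_i$ for each $i\le q$, and $(k-q)m$ items of size $\varepsilon=\frac1k(1-\sum_{i\le q}1/\pi_i)$.

One item of each size $1/\pi_i$ and $k-q$ items of size $\varepsilon$ form a feasible set of $k$ items. So $OPT_k(I)=m$. For each $i\le q$, algorithm $MM_k$ fills $m/\pi_i$ bins to level exactly 1. It then uses $(k-q)m/k$ bins for the remaining items. The total is $\sigma_km$. ∎

For the upper bound we need a classical result on unit fractions.

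**Lemma 3** ([Cur22]; see [Sou05] for a short proof). *If $q_1,\dots,q_i$ are positive integers with $\sum_{l=1}^i1/q_l<1$, then $\sum_{l=1}^i1/q_l\le\sum_{l=1}^i1/\pi_l$.*

**Theorem 3.** *For every $k\ge8$ and every item sequence $I$, we have $MM_k(I)\le\sigma_k\cdot OPT_k(I)+2k$.*

*Proof.* Recall that $\sigma_k>8/5$. If the run is not thin, apply Lemma 2(a) with $c=1$ when $\theta\le1/6$, and Lemma 2(b) otherwise.

Assume that the run is thin. Let $\tau$ be the latest blocked bin, let $t$ be the size of its blocker, and put $d=kt$. By Lemma 1, $d\le1/2$. Let $P$ be the set of head items in the bins before $\tau$. They all exceed $1/k$, since otherwise bin $\tau$ would be full. For $x\in P$ of class $j$, put $r(x)=1-jx$. Define
$$w(x)=\begin{cases}\max\Bigl\{\dfrac1{j+1},\ \dfrac1j\Bigl(1-\dfrac{(r(x)-t)^+}{d}\Bigr)\Bigr\}, & x\in P\text{ of class }j;\\[3mm] \min\Bigl\{\dfrac1k,\ \dfrac1{2(k-1)}+\dfrac x{2d}\Bigr\}, & x\notin P.\end{cases}$$
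An item $x\notin P$ weighs at least $\frac1{2(k-1)}$. It weighs $\frac1k$ if $x\ge t$, and at least $x/d$ if $x\le t$.

(I) We bound the weights of the bins of $MM_k$. Ignore bin $\tau$ and the latest bin. Among the bins before $\tau$, ignore the at most $k-2$ bins with head items of different classes. Of the rest, ignore the at most $k-1$ bins that have both a head item with $r\le t$ and one with $r>t$. Fewer than $2k$ bins are ignored.

A remaining bin after $\tau$ is full and weighs 1. A remaining bin before $\tau$ has exactly $j$ head items, all of class $j$, for some $j<k$. If they have $r\le t$, they already weigh 1. So assume that they have $r>t$.

Then $j\le k-2$. Indeed, if $j=k-1$, the blocked bin $\tau$ would consist of exactly $k-1$ head items of total size above $1-t$. Every class $k-1$ item of $P$ would then have $r<t$.

If the bin is full, it weighs at least
$$\frac j{j+1}+\frac{k-j}{2(k-1)}\ge1,$$
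because $(j+1)(k-j)\ge2(k-1)$ for $1\le j\le k-2$. If it is blocked with head level $\ell$, its head items weigh at least $1-(1-\ell-t)/d$. By Lemma 1(b), its tail items weigh at least $(1-\ell-t)/d$.

(II) We bound the weight of a feasible set. Let $x_1,\dots,x_i$ be its items in $P$, and let $s$ be their total size. For $x_l$ of class $j$, put $q_l=j+1$ if $w(x_l)=\frac1{j+1}$, and $q_l=j$ otherwise. Then $w(x_l)\le1/q_l$, and
$$w(x_l)+\frac{1/q_l-x_l}{2d}\le\frac1{q_l}+\frac1{2k}.\tag{1}$$
If $q_l=j+1$, this holds because $x_l>1/q_l$. If $q_l=j$, the left side equals $\frac1j+\frac{r/2-(r-t)^+}{jd}$ with $r=r(x_l)$, and $r/2-(r-t)^+\le t/2$.

Let $A=\sum_l1/q_l$. If $A<1$, then by Lemma 3 the set weighs at most
$$\sum_{l=1}^i\frac1{\pi_l}+\frac{k-i}k\le\sigma_k.$$
If $A\ge1$, we sum (1) and use $2d\le1$ to get
$$\sum_lw(x_l)+\frac{1-s}{2d}\le A-\frac{A-1}{2d}+\frac i{2k}\le1+\frac i{2k}.$$
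The items outside $P$ weigh at most $\frac{k-i}{2(k-1)}+\frac{1-s}{2d}$ in total. So the set weighs at most $1+\frac k{2(k-1)}\le\frac{11}7<\sigma_k$. ∎

### 2.2 A Better Max-Min 1-Bounded Space Algorithm

Algorithm $HM_k$ (Half Max-Min) differs from $MM_k$ in one rule. When the tail is tiny, it stops packing heads as soon as the level exceeds one half.

> **Algorithm $HM_k$.** Sort the items. Repeat the following steps, and stop as soon as no item remains.
>
> 1. Open a new bin. Call it *light* if the current tail has size at most $\frac2{5k}$, and *heavy* otherwise.
> 2. Pack heads until the bin has $k$ items, or the head does not fit, or the bin is light and its level exceeds $\frac12$.
> 3. Pack tails until the bin has $k$ items or the tail does not fit. Close the bin.

$HM_k$ is two-stage, and all light bins precede all heavy bins. We analyze runs that are not thin first. For them we use the function
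$$v(x)=\begin{cases}\max\{\frac23,\ \frac16+\frac56x\}, & x\in(\frac12,1];\\ \max\{\frac13,\ \frac1{12}+\frac56x\}, & x\in(\frac14,\frac12];\\ \max\{\frac14,\ \frac1{18}+\frac56x\}, & x\in(\frac15,\frac14];\\ \frac15, & x\in(\frac16,\frac15];\\ 0, & x\in(0,\frac16].\end{cases}$$

**Lemma 4.** *The sum of $v$ over a feasible set is at most $19/15$.*

*Proof.* On the five intervals, in the order listed, $v(x)-x$ is at most $\frac16,\frac1{12},\frac1{20},\frac1{30},0$. Let $a$ count the items larger than $\frac14$, with a class 1 item counted twice. Let $b$ count the items in $(\frac16,\frac14]$. Then $\frac a4+\frac b6<1$, and the sum is at most $1+\frac a{12}+\frac b{20}$. This is at most $\frac{19}{15}$ unless $(a,b)$ is $(1,4)$ or $(3,1)$.

If $(a,b)=(1,4)$, one of the four items counted by $b$ has size at most $\frac15$. So the sum is at most $1+\frac1{12}+\frac3{20}+\frac1{30}=\frac{19}{15}$.

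If $(a,b)=(3,1)$, let $x$ be the item counted by $b$. Write each larger item as $\frac12+e$ if it is of class 1, and as $\frac14+e$ otherwise. Its value is at most $\frac23+\frac56(e-\frac1{20})^+$ or $\frac13+\frac56(e-\frac1{20})^+$, respectively. The numbers $e$ are positive and add up to at most $\frac14-x$. Hence the sum is at most
$$1+\tfrac56\bigl(\tfrac15-x\bigr)^++v(x)\le1+\max\bigl\{\tfrac1{36}+\tfrac15,\ \tfrac{19}{72}\bigr\}<\tfrac{19}{15}.\qquad∎$$

**Lemma 5.** *If $k\ge4$ and the run of $HM_k$ for $I$ is not thin, then $HM_k(I)\le\frac85OPT_k(I)+6$.*

*Proof.* A blocked light bin other than the latest light bin has a blocker of size at most $\frac2{5k}$, and so has level above $\frac56$. If all blocked heavy bins also have level above $\frac56$, Lemma 2(a) applies with $c=2$.

So assume that some blocked heavy bin has level at most $\frac56$. Its blocker exceeds $\frac16$, and hence $\theta>\frac16$. Its first item exceeds $\frac15$, since otherwise it would be full or hold five head items larger than $\frac16$. Therefore all head items of light bins exceed $\frac15$.

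If the first item of every light bin exceeds $\frac13$, Lemma 2(b) applies. Otherwise all head items of heavy bins have size at most $\frac13$, and we use the weight $v(x)+\frac1{3k}$. By Lemma 4, a feasible set weighs at most $\frac{19}{15}+\frac13=\frac85$. Ignore the latest bin, the latest light bin, and the bins straddling $\frac12$, $\frac13$, $\frac14$, or $\frac15$.

(i) A remaining heavy bin has three head items in $(\frac14,\frac13]$, or four in $(\frac15,\frac14]$, or $\min\{5,k\}$ in $(\frac16,\frac15]$. It weighs at least 1 in each case. In the last case with $k=4$, this holds because $\frac45+\frac13>1$.

(ii) A remaining light bin has one head item in $(\frac12,1]$, two in $(\frac14,\frac12]$, or three in $(\frac15,\frac14]$. If its head level is $\ell$, the sum of $v$ over its head items is at least $\max\{\frac23,\frac16+\frac56\ell\}$. If the bin is full, it weighs at least $\frac23+\frac13$. If it is blocked, it has more than $\frac{5k}2(1-\ell)$ items by Lemma 1(b). It then weighs at least $\frac16+\frac56\ell+\frac56(1-\ell)=1$. ∎

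For thin runs we mix two weight functions. The first may fall short on full bins, and the second on blocked bins with small head items.

**Lemma 6.** *If $k\ge4$ and the run of $HM_k$ for $I$ is thin, then $HM_k(I)\le\frac85OPT_k(I)+3$.*

*Proof.* Let $\tau$ be the latest blocked bin, let $t$ be the size of its blocker, and put $d=kt\le\frac12$.

(I) Let $w_1(x)=x+\frac3{5k}$. A feasible set has $w_1$-weight at most $\frac85$. Every full bin has level at least $d$, by Lemma 1(c) before $\tau$ and by Lemma 1(a) after $\tau$. So its $w_1$-weight is at least $d+\frac35$. A blocked bin with $\nu$ items has $w_1$-weight at least
$$1-t+\frac{3\nu}{5k}\ge1+\frac{3(\nu-1)}{5k}.\tag{2}$$
This proves the lemma if $d\ge\frac25$.

Assume from now on that $d<\frac25$. Then bins $1,\dots,\tau$ are light. Ignore the latest bin and the bin straddling $\frac13$. Call a blocked bin *large* if all its head items exceed $\frac13$, and *small* if none does.

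A small bin has at least two head items, and its head level is at most $\frac34$. Indeed, either its last head item has size at most $\frac14$, or it has exactly two head items. By Lemma 1(b), a small bin with $\nu$ items satisfies
$$\nu-1>\frac k{4d}.\tag{3}$$

(II) We construct weights $w_2$ with three properties:

- every feasible set weighs at most $\frac32$;
- every full or large bin, with at most one exception, weighs at least 1;
- every item in a small bin weighs $\frac1k$.

If there is no large bin, take $w_2=\frac1k$. Otherwise let $\tau'$ be the latest large bin. It is the exception, and we ignore it. Let $t'$ be the size of its blocker, and put $d'=kt'\le d$. Let $P$ be the set of head items in the bins before $\tau'$. Each of those bins has one class 1 head item or two class 2 head items. Define $u(y)=(1-\frac{1-y}{d'})^+$ and
$$w_2(x)=\frac1{2k}+\frac{z(x)}2,\qquad z(x)=\begin{cases}1+u(x), & x\in P\text{ of class }1;\\ \frac12(1+u(2x)), & x\in P\text{ of class }2;\\ \min\{x/d',\,1/k\}, & x\notin P.\end{cases}$$
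If $x\in P$ is of class 2, then bin $\tau'$ has head level at most $2x$. Lemma 1(b) gives $2x>1-d'$, and so
$$z(x)=1-\frac{1/2-x}{d'}.\tag{4}$$
In particular, two class 2 items of $P$ with total size $s$ have $z$-sum $1+u(s)$.

Consider a feasible set whose items in $P$ have total size $s$. Its other items have $z$-sum at most $\min\{1,(1-s)/d'\}=1-u(s)$. For the first property it therefore suffices to show that its items in $P$ have $z$-sum at most $1+u(s)$. This is clear for at most one item, and for two class 2 items. The only other possibility is a class 1 item $y$ with a class 2 item $x$. Since $d'\le\frac12$, we have $u(y)\le(y-\frac12)/d'$. With (4),
$$z(y)+z(x)\le2-\frac{1-x-y}{d'}\le1+u(s).$$

Every item in a bin after $\tau'$ has $w_2$-weight $\frac1k$, and all small bins come after $\tau'$. Now consider a bin before $\tau'$ with head level $\ell$. Its head items have $z$-sum $1+u(\ell)$. If it is full, it weighs at least $\frac12+\frac12$. If it is blocked, its tail items have $z$-sum at least $\frac{1-\ell}{d'}-\frac1k$ by Lemma 1(b). Its total $z$-sum is then at least $2-\frac1k$, and it again weighs at least 1. This proves the other two properties.

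(III) Put $\mu=6-15d>0$, and use the weight
$$w=\frac{w_1+\frac{16}{15}\mu\,w_2}{1+\mu}.$$
A feasible set weighs at most $\frac85$. We check that the numerator is at least $1+\mu$ for every bin that is not ignored.

For a large bin this is immediate. For a full bin the numerator is at least $d+\frac35+\frac{16}{15}\mu=1+\mu$. For a small bin, (2) and (3) show that it is at least $1+\frac3{20d}+\frac{4\mu}{15d}$. This is at least $1+\mu$, because
$$\mu\Bigl(d-\frac4{15}\Bigr)=15\Bigl(\frac25-d\Bigr)\Bigl(d-\frac4{15}\Bigr)\le\frac1{15}<\frac3{20}.\qquad∎$$

Lemmas 5 and 6 together prove the following theorem, and hence $R_{HM_k}\le8/5$.

**Theorem 4.** *For every $k\ge4$ and every item sequence $I$, we have $HM_k(I)\le\frac85OPT_k(I)+6$.*

### 2.3 Lower Bounds for Max-Min Bounded Space Algorithms

In this section algorithms are deterministic, and each decision depends only on the heads and tails seen so far. In particular, the number of items is unknown. This is the model used in [FAY25, Theorem 4].

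An adversary may then fix the size of an item at the moment it becomes the head or the tail. Our adversaries use sizes
$$h_1\ge\dots\ge h_r>b>t_r\ge\dots\ge t_1,$$
and play $r$ phases followed by a final phase. In phase $i$, every new head has size $h_i$ and every new tail has size $t_i$. A phase ends just after a packing step, before the next item is revealed, and a phase may be empty. After phase $r$, the adversary declares that the unseen part of the sequence consists of a chosen positive number of $b$-items. The resulting sequence $I$ is sorted, and the run of the algorithm for $I$ is the run just described.

An item is *regular* if it is packed in phase $i$ and has size $h_i$ or $t_i$, or if it is a $b$-item. When a phase ends, exactly one revealed item is unpacked. So at most $r$ items are not regular. All item counts below refer to regular items.

**Lemma 7.** *Give the regular items non-negative weights with total $W$. Suppose that every feasible set of regular items from a single phase, including the final phase, weighs at most 1. Then a $B$-bounded space algorithm $ALG$ has $ALG(I)\ge W-rB$.*

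*Proof.* Split the regular items of each bin into parts according to the phase in which they were packed. Each part weighs at most 1. A bin with $j$ non-empty parts is open at the end of at least $j-1$ of the phases $1,\dots,r$. So there are at most $ALG(I)+rB$ non-empty parts. ∎

#### 2.3.1 A Lower Bound for Small $k$

The next theorem gives $R_{ALG}\ge\frac32-\frac1{4k-6}$. The values for $k=3,4,5$ are $\frac43$, $\frac75$, and $\frac{10}7$.

**Theorem 5.** *Let $k\ge3$, and let $ALG$ be a deterministic max-min $B$-bounded space algorithm that is not told the number of items. For every positive integer $m$, there is a sorted item sequence $I$ with $OPT_k(I)\ge m$ and*
$$ALG(I)\ge\Bigl(\frac32-\frac1{4k-6}\Bigr)OPT_k(I)-2\sqrt{OPT_k(I)}-2B-4.$$

*Proof.* Put $N=2m$, $\delta=\frac1{4k-6}$, $\rho=\frac32-\delta$, and $\varepsilon=\frac1{100}$. The sizes are
$$a=\tfrac12+\varepsilon,\qquad b=\tfrac13+\varepsilon,\qquad c=\tfrac14+\varepsilon,\qquad \eta=\varepsilon/k.$$
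Phase 1 has head size $a$ and tail size $\eta$. It ends when $N$ $a$-items or $(k-2)N$ $\eta$-items have been packed.

(i) Suppose that $N$ $a$-items have been packed. The adversary finishes with $N$ $b$-items. One $a$-item, one $b$-item, and $k-2$ $\eta$-items form a feasible set, so $N\le OPT_k(I)\le N+1$. Lemma 7 with weights $1,\frac12,0$ for $a,b,\eta$ gives $ALG(I)\ge\frac32N-B$, which suffices.

(ii) Otherwise, phase 2 has head size $a$ and tail size $c$. Let $p$ and $q$ count the $a$-items and $c$-items packed since the start, and put $S=(k-2)p+(k-3)q$. Phase 2 ends when $S\ge(k-2)N$ or $q=N^2$. The adversary finishes with $p+2q$ $b$-items. In both cases $p+q\ge N$, so $OPT_k(I)\ge m$.

Give $a,b,c,\eta$ the weights $1-(k-1)\delta$, $\frac12$, $(k-1)\delta$, and $\delta$, respectively. These satisfy the hypothesis of Lemma 7. For phase 2, note that a bin holds at most one $c$-item beside an $a$-item and at most three otherwise, and that $3(k-1)\delta\le1$.

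Consider the following packing.

- There are $p$ bins with one $a$-item, one $b$-item, and $k-2$ places for $\eta$-items.
- There are $q$ bins with two $b$-items, one $c$-item, and $k-3$ places for $\eta$-items.

When its places are occupied, each of these bins is feasible and weighs exactly $\rho$. There are $S$ places in total.

If $S\ge(k-2)N$, every regular $\eta$-item has a place and fewer than $k-2$ places stay empty. So $OPT_k(I)\le p+q+2$ and $W\ge\rho(p+q)-1$.

Otherwise all places are occupied, and $W\ge\rho(p+q)$. The remaining $\eta$-items fit in $N$ bins, so $N^2=q\le OPT_k(I)\le p+q+N+2$.

In both cases Lemma 7 gives the claim. ∎

#### 2.3.2 A Nearly Tight Lower Bound for Large $k$

We finally prove $R_{ALG}\ge19/12$ for $k\ge141$. The adversary first makes the algorithm spend bins on items slightly larger than $\frac12$ and on tiny items. An optimal packing still has almost half of each such bin free.

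The adversary then offers a head slightly larger than $\frac27$ and a tail of exactly half that size. Mixing the two ends is useless, since a head takes the same space as two tails. The unseen items, slightly larger than $\frac15$, complete the free halves whichever end the algorithm chooses. The three costs add up to $1+\frac13+\frac14$.

**Theorem 6.** *Let $k\ge141$, and let $ALG$ be a deterministic max-min $B$-bounded space algorithm that is not told the number of items. For every positive integer $m$, there is a sorted item sequence $I$ with $OPT_k(I)\ge m$ and*
$$ALG(I)\ge\frac{19}{12}OPT_k(I)-3B-8.$$

*Proof.* Put $N=4m$ and $\varepsilon=\frac1{20000}$. The sizes are
$$a=\tfrac12+\varepsilon,\quad c=\tfrac27+2\varepsilon,\quad b=\tfrac15+\varepsilon,\quad s=\tfrac17+\varepsilon,\quad u=\tfrac1{72},\quad \eta=\varepsilon/k.$$

Phase 1 has head size $a$ and tail size $\eta$, and ends when $(k-5)N$ $\eta$-items have been packed. Phase 2 has head size $a$ and tail size $u$, and ends when $N$ $u$-items have been packed. If the total number of packed $a$-items reaches $N$ during either phase, the adversary moves to phase 3 at once.

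Let $p\le N$ be the number of $a$-items packed in phases 1 and 2, and put $G=2N-p$. Phase 3 has head size $c$ and tail size $s$. It ends when $2x+y\ge2G$, where $x$ and $y$ count the packed $c$-items and $s$-items. The adversary finishes with $G$ $b$-items. A bin holds at most four of these, so $OPT_k(I)\ge N/4=m$.

(I) We bound $OPT_k(I)$ from above. Since $2x+y\in\{2G,2G+1\}$, we can form $G$ *groups*, each consisting of a $b$-item together with either one $c$-item or two $s$-items. At most one $s$-item is left over. A group has at most three items, and its size is $\frac{17}{35}+3\varepsilon<a$. We use $N$ bins as follows.

- Each of $p$ bins receives an $a$-item, a group, at most one $u$-item, and at most $k-5$ $\eta$-items.
- Each of $N-p$ bins receives two groups, at most one $u$-item, and at most $k-7$ $\eta$-items.

Each bin has at most $k$ items, and its level is at most $\frac{69}{70}+\frac1{72}+5\varepsilon<1$. What remains is at most $2(N-p)$ $\eta$-items, at most one $s$-item, and at most three items that are not regular. Hence
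$$OPT_k(I)\le N+\frac{2(N-p)}k+5.\tag{5}$$

(II) We bound $ALG(I)$ from below using Lemma 7. Give $c,s,b$ the weights $\frac13,\frac16,\frac14$. A feasible set of $i$ $c$-items and $j$ $s$-items has size $(2i+j)s$. So $2i+j\le6$, and the set weighs at most 1. A feasible set of $b$-items also weighs at most 1. Phase 3 and the final phase together contribute weight at least $\frac7{12}G$.

If $p=N$, give the $a$-items weight 1, and the $u$-items and $\eta$-items weight 0. Then $W\ge\frac{19}{12}N$.

If $p<N$, all $(k-5)N$ $\eta$-items and all $N$ $u$-items have been packed. Give $a,u,\eta$ the weights
$$\frac{37}{72},\qquad\frac1{72},\qquad\frac{35}{72(k-1)}.$$
A bin holds at most $k-1$ $\eta$-items beside an $a$-item, and at most $k$ otherwise. It holds at most 35 $u$-items beside an $a$-item, and at most 72 otherwise. So the hypothesis of Lemma 7 holds in phases 1 and 2. Since $k\ge141$, the $u$-items and $\eta$-items together weigh
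$$\frac N{72}\Bigl(1+35\cdot\frac{k-5}{k-1}\Bigr)\ge\frac{35}{72}N.$$
Therefore
$$W\ge\frac{37}{72}p+\frac{35}{72}N+\frac7{12}(2N-p)=\frac{19}{12}N+\frac5{72}(N-p).$$

In both cases Lemma 7 gives
$$ALG(I)\ge\frac{19}{12}N+\frac5{72}(N-p)-3B.$$
Since $\frac{19}{12}\cdot\frac2k\le\frac5{72}$ and $\frac{19}{12}\cdot5<8$, the theorem follows from (5). ∎

## 3 Future Work

We have not determined the best possible ratio for any $k\ge4$. For $k\ge141$ it lies in $[19/12,\,8/5]$, and it would be interesting to close this gap. The conjecture on $MM_k$ remains open for $4\le k\le7$. Additional open bins give no advantage for $k=3$, and an advantage of at most $1/60$ for $k\ge141$. Do they help for any $k$? Finally, Theorems 5 and 6 do not cover randomized algorithms or algorithms that know the number of items.
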